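\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P_{\alpha,p}}
\newcommand{\cR}{\mathcal R}
\newcommand{\hf}{\widehat f}

\title{Exact Learning Rates of Gaussian Logistic Classification\\ on Manifolds with Unbounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast Gaussian kernel logistic classification can learn when the input density is unbounded. The inputs lie on a compact manifold $X$ of dimension $\varrho$, the Bayes function belongs to $B^\alpha_{2,\infty}(X)$, and the density belongs to $L_p(X)$ with $2\le p\le\infty$. Up to logarithmic factors, the optimally tuned and clipped estimator has worst-case excess logistic risk $n^{-b/(b+\varrho)}$, where $b=2\alpha-\min\{2\alpha,\varrho\}/p$. On a real-analytic manifold, the lower bound holds simultaneously for all bandwidths in $(0,1]$ and all positive regularization parameters. It therefore covers data-driven tuning and the interpolation regime. On a smooth manifold, it holds for all regularization parameters above any fixed negative power of $n$. The same lower bound holds for Gaussian kernel ridge regression. We then show that the minimax exponent is $2\alpha/(2\alpha+\varrho)$ if $2\alpha p\ge\varrho$ and $2\alpha(p-1)/(\varrho p-2\alpha)$ otherwise. Hence the Gaussian estimator is polynomially suboptimal for every $\alpha>0$ and every finite $p$. A sum of Gaussian kernels that uses small bandwidths only where the sample is dense attains the minimax exponent, without knowledge of $X$, $\varrho$, $\alpha$ or $p$.
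\end{abstract}

\textbf{MSC2020 subject classifications:} 41A25, 62C20, 62G08, 62H30.

\section{Introduction}

Regularized risk minimization in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel is one of the standard methods of statistical learning. It has two parameters, a bandwidth $\gamma$ and a regularization parameter $\lambda$. Much of its theory shows that a suitable choice of these two numbers gives a nearly minimax rate. This is known for least-squares regression on Euclidean domains \cite{ES} and on sets of low intrinsic dimension \cite{HS}. Gaussian approximation on manifolds is developed in \cite{YZ,TWCD}.

These optimality results match the regularity of the target to the input distribution. The target is H\"older smooth in \cite{TWCD}. The work \cite{ES} allows a density in $L_p$, but then measures the smoothness of the target in $L_{2p/(p-1)}$. If the target is only known to lie in an ordinary Sobolev or Besov space based on $L_2$, the inputs may concentrate where it is least regular, and these results do not give the optimal exponent.

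Our starting point is the work of Lei, Shi and Yuan \cite{LSY}, which treats this situation for the logistic loss. They assume that the Bayes function lies in $B^\alpha_{2,\infty}(X)$ and that the marginal density lies in $L_p(X)$, $2\le p\le\infty$. For the clipped Gaussian estimator they prove an excess risk bound with exponent $\beta/(\beta+\varrho)$, where
\[
\beta:=2\alpha(1-1/p).
\]
This is the classical exponent only when $p=\infty$. They ask whether the dependence on $p$ is optimal, and how the parameters can be selected from the data.

The loss for finite $p$ could come from the analysis, from the estimator, or from the statistical problem. We identify the part due to each. Set
\begin{equation}\label{eq:exponents}
b:=2\alpha-\frac{\min\{2\alpha,\varrho\}}p,\qquad
\theta_G:=\frac b{b+\varrho},\qquad
\theta_*:=\begin{cases}\dfrac{2\alpha}{2\alpha+\varrho},&2\alpha p\ge\varrho,\\[2mm]
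\dfrac{\beta}{\varrho-2\alpha/p},&2\alpha p<\varrho.\end{cases}
\end{equation}
We prove that $\theta_G$ is the exact exponent of the optimally tuned Gaussian estimator and that $\theta_*$ is the minimax exponent. For every finite $p$ we have $\theta_G<\theta_*$. For example, if $\varrho=4$, $\alpha=1$ and $p=2$, the two rates are $n^{-1/5}$ and $n^{-1/3}$.

The main difficulty is to prove a lower bound that survives every choice of parameters. When $\lambda$ is exponentially small, a Gaussian estimator resolves scales far below its bandwidth. It may also fit the labels by thin spikes that contribute little to the risk, and clipping may hide large errors. Lower bounds for interpolation that are uniform in the bandwidth are known for the Laplace kernel \cite{RZ}. See also \cite{HHLS} for Sobolev kernels and \cite{BBP} for translation-invariant kernels on a fixed design. The recent work \cite{KO} traces overconfidence and ill-conditioning of Gaussian process models to the analyticity of the kernel. These results do not bound the risk of an optimally regularized Gaussian estimator from below. Our obstruction is also different from the failure of linear estimators on $B^\alpha_{q,\infty}$ for $q<2$ under a uniform design \cite{DJ}. Here $q=2$, and the obstruction disappears for bounded densities.

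The paper makes the following contributions.
\begin{itemize}
\item Theorem~\ref{thm:lower} shows that no tuning of the Gaussian estimator improves on the exponent $\theta_G$. On real-analytic manifolds it covers every $\lambda>0$. Corollary~\ref{cor:ls} gives the same conclusion for Gaussian kernel ridge regression.
\item Theorem~\ref{thm:upper} shows that $\theta_G$ is attained. Thus the exponent in \cite{LSY} is exact for this estimator when $\alpha\le\varrho/2$, and can be improved when $\alpha>\varrho/2$ and $p<\infty$.
\item Theorems~\ref{thm:multi} and \ref{thm:minimax} determine the minimax exponent, which has a transition at $p=\varrho/(2\alpha)$. It is attained adaptively by solving $O(\log n)$ kernel logistic problems with a multiscale Gaussian kernel.
\end{itemize}

The multiscale estimator draws on several earlier ideas. Adapting the resolution to a measure goes back to Birman and Solomjak \cite{BS}, and adaptive dyadic partitions are used for learning in \cite{BCDDT}. Spatially varying Gaussian bandwidths appear in \cite{ZP,HR,MS}. Our approximation argument builds on the operators of \cite{LSY}, and the stochastic part of our upper bounds follows \cite{BC}.

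Section~\ref{sec:prelim} fixes the setting and states the results that we quote. Section~\ref{sec:resolution} contains three deterministic tools. Sections~\ref{sec:single} and \ref{sec:multi} apply them to estimators with one bandwidth and with many, and Section~\ref{sec:concl} concludes. The proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifold setting and Gaussian kernels}

Let $X\subset\R^d$ be a connected compact $C^\infty$ submanifold without boundary, of dimension $1\le\varrho<d$ and with volume measure $V$. The Euclidean balls $B(x,r):=\{y\in X:|x-y|<r\}$ have volume of order $r^\varrho$ for $x\in X$ and $r\le1$. Let $\cH_\gamma$ be the RKHS on $X$ of
\[
k_\gamma(x,y):=\exp(-|x-y|^2/\gamma^2),
\]
with norm $\|\cdot\|_\gamma$. Restriction from $\R^d$ does not increase the RKHS norm, and each $f\in\cH_\gamma$ has an extension of equal norm, again denoted by $f$. We use the following facts, from \cite[Section 4.4]{SC} for (G1)--(G2) and from \cite{Kuhn} for (G3).
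\begin{itemize}
\item[(G1)] The extension is entire, and $|f(z)|\le\|f\|_\gamma\exp(2|\operatorname{Im}z|^2/\gamma^2)$ on $\mathbb C^d$.
\item[(G2)] For $\xi,z\in\R^d$, the functions $k_\gamma(x,z)(\xi\cdot(x-z))^j/j!$, $j\ge0$, are orthogonal in the Gaussian RKHS on $\R^d$. Their squared norms are $(\gamma^2|\xi|^2/2)^j/j!$.
\item[(G3)] On a cube of side $\gamma$, the unit ball of the Gaussian RKHS has a $\delta$-net in the supremum norm of log-cardinality at most $C_d(\log(2/\delta))^{d+1}$, for $0<\delta\le1/2$.
\end{itemize}

\subsection{Function spaces and Gaussian approximation}

Let $P_j$ be the spectral projection of $(I-\Delta_X)^{1/2}$ onto $[2^j,2^{j+1})$. Up to equivalence,
\[
\|f\|_{H^r}^2=\sum_{j\ge0}4^{jr}\|P_jf\|_2^2,\qquad
\|f\|_{B^\alpha_{2,\infty}}=\sup_{j\ge0}2^{j\alpha}\|P_jf\|_2,
\]
where $\|\cdot\|_q$ is the norm of $L_q(X,V)$. For an integer $m>\alpha$, these formulas give $\|f\|_{B^\alpha_{2,\infty}}\le C\|f\|_2^{1-\alpha/m}\|f\|_{H^m}^{\alpha/m}$. In particular, suppose that $f$ is supported in a set of volume $v$ and that its derivatives of order $0\le k\le m$ are bounded by $Cah^{-k}$, where $h\le1$. Then
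\begin{equation}\label{eq:bump}
\|f\|_{B^\alpha_{2,\infty}}\le Cav^{1/2}h^{-\alpha}.
\end{equation}

For every integer $s\ge1$, the work \cite[Section 3]{LSY} constructs linear operators $S_\gamma:L_2\to\cH_\gamma$ such that, for $0<\gamma\le1/s$,
\begin{equation}\label{eq:LSY}
\begin{gathered}
\|S_\gamma f\|_\gamma\le C\gamma^{-\varrho/2}\|f\|_2,\qquad
\|S_\gamma f\|_{H^r}\le C\|f\|_{H^r}\quad(r\ge0),\\
\|S_\gamma f-f\|_{H^r}\le C\gamma^{\alpha-r}\|f\|_{B^\alpha_{2,\infty}}\quad(0\le r<\alpha<s).
\end{gathered}
\end{equation}

\subsection{The logistic classification problem}

We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $P$ on $X\times\{-1,1\}$. Let $\sigma(u):=1/(1+e^{-u})$ and $\phi(u):=\log(1+e^{-u})$. The conditional probability of the label $1$ is $\eta=\sigma(f^*)$, where $f^*$ is the Bayes function. For $\alpha>0$ and $2\le p\le\infty$, the class $\cP$ consists of the distributions with
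\[
dP_X=g\,dV,\qquad\|g\|_p\le\Lambda,\qquad\|f^*\|_{B^\alpha_{2,\infty}}\le\Lambda.
\]
The radius $\Lambda$ is fixed, and is sufficiently large in terms of $X,\alpha,p$. Define
\[
\cR_n(f):=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),\qquad
\cE(f):=\int\bigl(\phi(yf(x))-\phi(yf^*(x))\bigr)\,dP(x,y).
\]
The conditional excess risk at $x$ is the Kullback--Leibler divergence between two Bernoulli laws. Pinsker's inequality and the bounds $|\phi'|\le1$ and $\phi''\le1/4$ give
\begin{equation}\label{eq:KL}
2(\sigma(f)-\eta)^2\le\mathrm{KL}(\eta\,\|\,\sigma(f))\le\psi(f-f^*),\qquad\psi(u):=\min\{|u|,u^2\}.
\end{equation}
Hence the excess misclassification risk satisfies $\cE_{01}(f)\le(2\cE(f))^{1/2}$. As in \cite{LSY}, the bound $\psi(u)\le|u|^{2(1-1/p)}$ and H\"older's inequality give
\begin{equation}\label{eq:holder}
\int\psi(u)\,dP_X\le\Lambda\|u\|_2^{2(1-1/p)}.
\end{equation}
Let $\pi_M$ denote clipping to $[-M,M]$, with $\pi_\infty$ the identity. Clipping increases the logistic loss by at most $e^{-M}$.

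Throughout, $\ell:=\log n$ and $n$ is sufficiently large. The constants $c,C>0$ may depend on $X,\alpha,p,\Lambda$, but not on $n$, $\gamma$, $\lambda$ or $M$. We write $A\lessapprox B$ if $A\le\ell^CB$.

\section{Resolution of Gaussian spaces on manifolds}\label{sec:resolution}

We first split a Besov function into Gaussian layers. The norm of each layer is smaller, by a factor $\gamma^\alpha$, than the bound in \eqref{eq:LSY}. The proof uses multilevel residual correction, in the spirit of \cite{FI}.

\begin{proposition}\label{prop:layers}
Let $\|f\|_{B^\alpha_{2,\infty}}\le\Lambda$ and $\gamma_j:=2^{-j}$. There are $f_j\in\cH_{\gamma_j}$ such that, for all $j,J\ge0$,
\[
\|f_j\|_{\gamma_j}\le C\gamma_j^{\alpha-\varrho/2},\qquad
\Bigl\|f-\sum_{j\le J}f_j\Bigr\|_2\le C\gamma_J^\alpha.
\]
\end{proposition}

The next lemma bounds the norm that is needed to resolve a scale below the bandwidth.

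\begin{lemma}\label{lem:narrow}
Let $0<H\le\gamma\le1$ and $T\ge1$, and let $z$ lie in the convex hull of $X$. There is $\varphi\in\cH_\gamma$ such that
\[
\sup_X|\varphi-k_H(\cdot,z)|\le e^{-T},\qquad
\log\|\varphi\|_\gamma\le CT\min\Bigl\{\frac{\gamma^2}{H^2},\ \frac1H\log\frac{2T}H\Bigr\}.
\]
\end{lemma}

Conversely, a function of given norm cannot have arbitrarily thin spikes. We derive this from (G1) and the following variant of the two-constants theorem. It is related to inequalities of Remez and Logvinenko--Sereda type \cite{Kov}.

\begin{lemma}\label{lem:level}
There is $c_0=c_0(\varrho)\in(0,1)$ with the following property. Let $L\ge2$, and let $G$ be holomorphic and bounded by $e^L$ on $\{z\in\mathbb C^\varrho:|z|<\delta\}$. Suppose that
\[
\bigl|\{u\in\R^\varrho:|u|<s,\ |G(u)|>1\}\bigr|\le\frac{c_0s^\varrho}{\log L}
\quad\text{whenever }\frac{c_0\delta}L\le s\le\delta.
\]
Then $|G(z)|<2$ for all complex $z$ with $|z|<c_0\delta/L$.
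\end{lemma}

\section{Application to classification with one bandwidth}\label{sec:single}

The Gaussian estimator is
\[
\hf_{\lambda,\gamma}:=\arg\min_{f\in\cH_\gamma}\bigl\{\cR_n(f)+\lambda\|f\|_\gamma^2\bigr\}.
\]
We begin with the upper bound. For $\alpha\le\varrho/2$ or $p=\infty$, its exponent is due to \cite{LSY}, where the logarithmic factor is smaller.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $2\le p\le\infty$, $\gamma=n^{-1/(b+\varrho)}$ and $\lambda=1/n$. Then
\[
\sup_{P\in\cP}\E\,\cE(\pi_\ell\hf_{\lambda,\gamma})\le C(\log n)^{d+2}n^{-\theta_G}.
\]
\end{theorem}

Our main result shows that even an oracle that knows both $P$ and the sample cannot do better.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$ and $2\le p<\infty$. There are distributions $P_n\in\cP$ such that, with $P_n^{\otimes n}$-probability tending to one,
\begin{equation}\label{eq:main}
\inf_{0<\gamma\le1}\ \inf_{\lambda\in I_n}\ \inf_{1\le M\le\infty}\cE(\pi_M\hf_{\lambda,\gamma})\ge(\log n)^{-C}n^{-\theta_G}
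\end{equation}
in each of the following situations.
\begin{enumerate}
\item[(i)] $X$ is a real-analytic submanifold and $I_n=(0,\infty)$.
\item[(ii)] $X$ is smooth and $I_n=[n^{-A},\infty)$ for an arbitrary fixed $A>0$.
\end{enumerate}
Under $P_n$, the density is bounded below by a positive constant and $1/4\le f^*\le3/4$.
\end{theorem}

The last sentence shows that the lower bound does not rely on unbounded log-odds or on regions of low density. It is also not particular to the logistic loss.

\begin{corollary}\label{cor:ls}
Let $\widehat m_{\lambda,\gamma}$ minimize $n^{-1}\sum_i(Y_i-f(X_i))^2+\lambda\|f\|_\gamma^2$ over $\cH_\gamma$. The regression functions $m^*=2\eta-1$ of the distributions $P_n$ are bounded in $B^\alpha_{2,\infty}(X)$, and Theorem~\ref{thm:lower} holds with $\|\pi_M\widehat m_{\lambda,\gamma}-m^*\|_{L_2(P_X)}^2$ in place of $\cE(\pi_M\hf_{\lambda,\gamma})$.
\end{corollary}

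\begin{remark}\label{rem:idea}
Under $P_n$, the Bayes function oscillates on a small set of high density, at a scale slightly below $h=n^{-1/(b+\varrho)}$. It is constant elsewhere. To an estimator of norm $e^L$ we assign the frequency $\Omega=\max\{L,\sqrt L/\gamma\}$. If $\Omega\le1/h$, the estimator cannot follow the oscillation. If $\Omega>1/h$, Lemma~\ref{lem:narrow} and the first-order condition force it to follow the label noise at frequency about $\Omega$, also where $f^*$ is constant. Lemma~\ref{lem:level} turns these errors at sample points into population risk.
\end{remark}

\section{Application to minimax classification}\label{sec:multi}

\subsection{A multiscale Gaussian kernel}

Remark~\ref{rem:idea} suggests using fine scales only where the sample is dense. Put $J:=\lceil\ell^2\rceil$. For $0\le j\le J$, consider the half-open dyadic cubes of $\R^d$ with side $\gamma_j=2^{-j}$ that contain a sample point. Let $A_{j,N}$ be the union of the $N$ most populated ones, or of all of them if there are fewer than $N$. Ties are broken lexicographically. Define
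\[
K_N(x,y):=\sum_{j=0}^J\mathbf1_{A_{j,N}}(x)\,\mathbf1_{A_{j,N}}(y)\,k_{\gamma_j}(x,y).
\]
By \cite{Aron}, its RKHS consists of the sums $f=\sum_j\mathbf1_{A_{j,N}}f_j$ with $f_j\in\cH_{\gamma_j}$, and $\|f\|_{K_N}^2$ is the minimum of $\sum_j\|f_j\|_{\gamma_j}^2$ over these representations. Set
\[
\hf_N:=\arg\min_f\Bigl\{\cR_n(f)+\frac1n\|f\|_{K_N}^2\Bigr\},\qquad
\widehat N\in\arg\min_N\Bigl\{\cR_n(\pi_\ell\hf_N)+\frac{N\ell^{d+4}}n\Bigr\},
\]
where $N$ ranges over the powers of two in $[1,n]$. The final estimator is $\widetilde f_n:=\pi_\ell\hf_{\widehat N}$. It depends only on the sample.

\subsection{Learning rates}

\begin{theorem}\label{thm:multi}
For every $\alpha>0$ and $2\le p\le\infty$,
\[
\sup_{P\in\cP}\E\,\cE(\widetilde f_n)\le C(\log n)^{d+5}n^{-\theta_*}.
\]
\end{theorem}

\begin{theorem}\label{thm:minimax}
For every $\alpha>0$, $2\le p\le\infty$ and every estimator $\hf$,
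\[
\sup_{P\in\cP}\E\,\cE(\hf)\ge cn^{-\theta_*},\qquad
\sup_{P\in\cP}\E\,\cE_{01}(\hf)\ge cn^{-\alpha/(2\alpha+\varrho)}.
\]
\end{theorem}

Thus an unbounded density does not change the minimax exponent when $2\alpha p\ge\varrho$. In this range, $\widetilde f_n$ also attains the minimax exponent for misclassification, because $\cE_{01}\le(2\cE)^{1/2}$.

\begin{remark}
Let $p<\infty$. If $2\alpha p\ge\varrho$, then $\theta_G<\theta_*$ because $b<2\alpha$. Otherwise $b=\beta$ and $\theta_*=b/(b+\varrho-2\alpha)>\theta_G$. Hence the Gaussian estimator attains the minimax exponent if and only if $p=\infty$. The gap persists for least squares. Indeed, \eqref{eq:KL} gives $\|\tanh(\widetilde f_n/2)-m^*\|_{L_2(P_X)}^2\le2\cE(\widetilde f_n)$, which can be compared with Corollary~\ref{cor:ls}.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the exact exponent of Gaussian logistic classification and the minimax exponent for Besov Bayes functions and $L_p$ densities. They differ for every finite $p$, because a single Gaussian kernel cannot resolve a dense region without fitting noise elsewhere. Restricting each dyadic bandwidth to the most populated cubes closes the gap and gives an adaptive estimator.

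Several questions remain. We have not optimized the logarithmic factors, and their powers in our upper bounds depend on $d$. Theorem~\ref{thm:lower} does not cover bandwidths larger than one, or superpolynomially small $\lambda$ on manifolds that are not analytic. It concerns the logistic risk, and the exact misclassification exponent of the Gaussian estimator is still open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:resolution}}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
Fix an integer $m>\alpha$ and take $s=m+1$. By \eqref{eq:LSY}, there is $C_1$ such that, for $\gamma\le1/s$,
\[
\|(I-S_\gamma)u\|_{H^m}\le C_1\|u\|_{H^m},\qquad\|(I-S_\gamma)u\|_2\le C_1\gamma^m\|u\|_{H^m}.
\]
Fix $q=2^{-k}\le1/s$ with $C_1q^{m-\alpha}\le1/2$. Put $u_0:=0$ and $u_i:=\sum_{j\le ki}P_jf$ for $i\ge1$. Then
\[
\|f-u_i\|_2\le Cq^{i\alpha},\qquad\|u_i-u_{i-1}\|_{H^m}\le Cq^{i(\alpha-m)}.
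\]
Define $v_1:=u_1$ and $v_i:=u_i-u_{i-1}+(I-S_{q^{i-1}})v_{i-1}$. By induction and the choice of $q$, we have $\|v_i\|_{H^m}\le2Cq^{i(\alpha-m)}$. It follows that $\|(I-S_{q^i})v_i\|_2\le Cq^{i\alpha}$, and then that $\|v_i\|_2\le Cq^{i\alpha}$. The recursion also gives
\[
\sum_{l=1}^iS_{q^l}v_l=u_i-(I-S_{q^i})v_i.
\]
Set $f_{ki}:=S_{q^i}v_i$ for $i\ge1$, and $f_j:=0$ for all other $j$. The last identity gives the approximation bound, and \eqref{eq:LSY} gives the norm bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Let $\xi$ be a centered Gaussian vector with covariance $2(H^{-2}-\gamma^{-2})I$. Then
\[
k_H(x,z)=\E\bigl[k_\gamma(x,z)\cos(\xi\cdot(x-z))\bigr].
\]
Restricting the expectation to $|\xi|\le w:=C\sqrt T/H$ causes an error of at most $e^{-T}/2$. By (G2), each remaining integrand has norm at most $\exp(\gamma^2w^2/4)$. This gives the first term of the minimum.

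Alternatively, replace the cosine by its Taylor polynomial of degree $q=\lceil C(w+T)\rceil$. The additional error on $X$ is at most $(ew\operatorname{diam}(X)/q)^{q+1}\le e^{-T}/2$. Since $\gamma\le1\le w$, (G2) bounds the norm of each integrand by $(q+1)^{1/2}w^q$. This gives the second term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The function $w:=\log^+|G|$ is continuous and plurisubharmonic, and $0\le w\le L$. Put
\[
r:=c_0\delta/L,\qquad m(s):=\sup_{|z|<s}w(z),\qquad K:=\sup_{r\le s\le\delta}m(s)/s<\infty.
\]
Let $r\le s\le\delta/8$ and $T:=\delta/(4s)\ge2$. For real $x,y$ with $|x|,|y|<2s$, the function $\zeta\mapsto w(x+\zeta y)$ is subharmonic near the disc $|\zeta|\le T$. Consider harmonic measure at $i$ in the upper half-disc. The arc has measure at most $2/T$, and the part on the diameter is dominated by the Poisson kernel of the half-plane. Hence
\begin{equation}\label{eq:poisson}
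w(x+iy)\le\frac{2L}T+\int_{-T}^T\frac{w(x+ty)}{1+t^2}\,dt.
\end{equation}

Let $x,y$ be independent and uniform in the real ball of radius $2s$. Then $x+ty$ lies in the real ball of radius $s_t:=2s(1+|t|)\in[r,\delta]$, and its density is at most $Cs_t^{-\varrho}$. By hypothesis, $w(x+ty)$ is nonzero with probability at most $Cc_0/\log L$. Its mean is therefore at most $Cc_0Ks_t/\log L$.

If $|z|<s$, the complex ball of radius $s$ about $z$ lies in the range of $x+iy$. By the submean inequality, $w(z)$ is at most a constant times the mean of $w(x+iy)$. Averaging \eqref{eq:poisson} and using $T\le L/c_0$, we obtain
\[
\frac{m(s)}s\le C_2\frac L\delta+C_2c_0K\frac{\log(L/c_0)}{\log L},
\]
where $C_2\ge8$ depends only on $\varrho$. The same bound is trivial for $s>\delta/8$. For small $c_0$, the last term is at most $K/2$ for all $L\ge2$. Thus $K\le2C_2L/\delta$ and $m(r)\le2C_2c_0<\log2$.
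\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:ls}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1--3 apply to every smooth $X$. Steps 4 and 5 prove (i), and Step 6 proves (ii).

\medskip\noindent\emph{Step 1: The distribution.}
Put
\[
\kappa:=\min\{2\alpha,\varrho\},\quad h:=n^{-1/(b+\varrho)},\quad t:=h^{-\kappa/p},\quad r:=n^{-1/\varrho},\quad\omega:=(nt)^{1/\varrho}.
\]
Both $t$ and $h/r$ are positive powers of $n$, and $t\le n$, so $\omega\le n^2$. Since $p\ge2$, we have $\kappa/p\le\alpha\le b$. Therefore
\begin{equation}\label{eq:scales}
n^{-\theta_G}=h^b=h^{-\varrho}/n\le1/t.
\end{equation}

Fix nonempty open sets $U\Subset U'\subset X$ and a point $x_0\notin\overline{U'}$. Fix finitely many bi-Lipschitz charts $\Psi:\{u\in\R^\varrho:|u|<3\}\to X$, with bounded derivatives of each order, such that the images of $\{|u|<1\}$ cover $X$. We take them so small that every chart meeting $U$ lies in $U'$, and we include a chart $\Psi_0$ with $\Psi_0(0)=x_0$. If $X$ is analytic, we also require that they extend holomorphically, with bounded derivative, to the complex ball of radius $3$.

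Let $Q:=\Psi_0([0,h^{\kappa/\varrho}]^\varrho)$, so that $V(Q)\asymp h^\kappa$. Let $\zeta:\R^\varrho\to[0,1]$ be smooth, supported in $(0,1)^\varrho$, and equal to one on $[1/4,3/4]^\varrho$. Define $P_n$ by
\[
g:=\frac{1+t\mathbf1_Q}{V(X)+tV(Q)},\qquad
f^*(\Psi_0(u)):=\frac12+a\,\zeta\Bigl(\frac u{h^{\kappa/\varrho}}\Bigr)\sin\frac{\ell^2u_1}h,\qquad
a:=\ell^{-2\alpha}h^{\alpha-\kappa/2},
\]
with $f^*=1/2$ outside $Q$. Then $g\ge c$, $\|g\|_p\le C$ and $1/n\le a\le1/4$. Since $h^{\kappa/\varrho}\ge h$, we may apply \eqref{eq:bump} at the scale $h/\ell^2$, which gives $\|f^*\|_{B^\alpha_{2,\infty}}\le C$. Hence $P_n\in\cP$. On $U'$, the density is constant and $\eta=\eta_0:=\sigma(1/2)$.

Since $1/4\le f^*\le3/4$, \eqref{eq:KL} gives, for every $f$ and all $M\ge1$,
\[
\cE(\pi_Mf)\ge cD(f),\qquad D(f):=\int\min\{|f-f^*|,1/4\}^2\,dP_X.
\]
It suffices to show that $D(\hf_{\lambda,\gamma})\gtrapprox h^b$, uniformly in $\lambda$ and $\gamma$.

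\medskip\noindent\emph{Step 2: The sample.}
Write $y_i:=(1+Y_i)/2$. Let $\mathcal G$ be a geometric grid of ratio $1+n^{-3}$ in $[n^{-3},\sqrt h]$. For $H\in\mathcal G$, put $H_*:=\max\{\ell H,\ell^2r\}$ and $N_H:=nH_*^\varrho$. With probability tending to one, the following properties hold.
\begin{itemize}
\item[(E1)] The sample points are at least $n^{-4}$ apart, and each has at most $\ell$ others within distance $1/\omega$.
\item[(E2)] Every ball of radius $s\in[\ell^2r,1]$ contains at least $cns^\varrho$ points of each label. If the ball lies in $U$, it contains at most $Cns^\varrho$ points.
\item[(E3)] At least $cn$ sample points lie in $U$, have label $-1$, and have no other sample point within distance $r$.
\item[(E4)] For each $H\in\mathcal G$ there are at least $cH_*^{-\varrho}$ sample points $z$, at mutual distance at least $3H_*$, such that $B(z,H_*)\subset U$ and
\begin{equation}\label{eq:noise}
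\sum_{X_i\in B(z,H_*)}(\eta_0-y_i)k_H(X_i,z)\ge\ell^{-2\varrho}N_H^{1/2}.
\end{equation}
\end{itemize}
Indeed, $g\le Ct$, so (E1) fails with probability at most $Ctn^{2-4\varrho}+n(C/\ell)^\ell$. Property (E2) follows from Chernoff's bound and a union bound over a polynomial net of centers and radii. The number of points described in (E3) has mean at least $cn$. It changes by at most $C_d$ when one observation is replaced, so McDiarmid's inequality applies.

For (E4), take $cH_*^{-\varrho}$ deterministic centers at mutual distance at least $5H_*$, whose balls of radius $2H_*$ lie in $U$. Condition on inputs for which the total counts in (E2) hold. For each center, let $z$ be the first sample point within distance $H_*$. The corresponding sums in \eqref{eq:noise} are independent and centered. Each has variance
\[
\nu^2\ge c\max\{1,\ell^{-3\varrho}N_H\}.
\]
To see this, note that the point $z$ itself contributes a constant. If $H\ge\ell^2r$, then $B(z,H)$ contains at least $c\ell^{-\varrho}N_H$ points, and otherwise $N_H\le\ell^{3\varrho}$. The summands are bounded by one, so the fourth moment is at most $3\nu^4+\nu^2\le C\nu^4$. By H\"older's inequality, the positive part of the sum has mean at least $c\nu$. The Paley--Zygmund inequality then gives \eqref{eq:noise} with probability at least $c$. By Hoeffding's inequality, a fixed fraction of the sums satisfy \eqref{eq:noise}, except with probability $\exp(-cH_*^{-\varrho})$. A union bound finishes the argument, since $H_*\le\ell\sqrt h$ and $|\mathcal G|\le n^4$.

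From now on we fix a sample satisfying (E1)--(E4), together with arbitrary $0<\gamma\le1$ and $\lambda>0$. The rest of the proof is deterministic. Write $\hf:=\hf_{\lambda,\gamma}$ and $R:=\|\hf\|_\gamma$. Comparison with zero gives $\cR_n(\hf)+\lambda R^2\le1$. The first-order condition is
\begin{equation}\label{eq:KKT}
\sum_{i=1}^n\bigl(\sigma(\hf(X_i))-y_i\bigr)\varphi(X_i)=-2n\lambda\langle\hf,\varphi\rangle_\gamma,\qquad\varphi\in\cH_\gamma.
\end{equation}
In particular, $\hf$ is a linear combination of the functions $k_\gamma(\cdot,X_i)$.

\medskip\noindent\emph{Step 3: The cost of interpolation.}
Set $\Gamma(w):=\min\{\gamma^2w^2,w\}$ and $L_0:=\ell^{12}\max\{1,\Gamma(\omega)\}$. We claim that there are $e_1,\dots,e_n\in\cH_\gamma$ with
\begin{equation}\label{eq:cardinal}
e_i(X_j)=\delta_{ij},\qquad\|e_i\|_\gamma\le n^{-2}e^{L_0}.
\end{equation}
Let $H:=\min\{\gamma,1/(\ell^2\omega)\}$, and consider
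\[
F_i(x):=k_H(x,X_i)\prod_{j:\,0<|X_j-X_i|\le1/\omega}\frac{1-k_H(x,X_j)}{1-k_H(X_i,X_j)}.
\]
By (E1), there are at most $\ell$ factors, and each denominator is at least $n^{-8}/2$. Thus $F_i(X_i)=1$, and $|F_i(X_j)|\le(2n^8)^\ell e^{-\ell^4}$ for $j\ne i$.

A product of $k$ Gaussians of bandwidth $H$ is a Gaussian of bandwidth $H/\sqrt k$, centered at the mean of their centers and multiplied by a number in $(0,1]$. Hence $F_i$ is a combination of such Gaussians with $k\le\ell+1$, and the absolute values of its coefficients sum to at most $(4n^8)^\ell$. Replace each Gaussian by its approximant from Lemma~\ref{lem:narrow} with $T=\ell^3$. The logarithm of the norm of this approximant is at most $C\ell^4$ if $H=\gamma$. Otherwise it is at most $C\ell^4\Gamma(\ell^3\omega)\le C\ell^{10}\Gamma(\omega)$.

We obtain $n$ functions of norm at most $\exp(CL_0/\ell^2)$, whose matrix of values at the sample points differs from the identity by at most $n^{-2}$ in each entry. The inverse matrix has absolute row sums at most two. This proves \eqref{eq:cardinal}.

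Define $\bar f:=\hf/\max\{1,Re^{-L_0}\}$, so that $\|\bar f\|_\gamma\le e^{L_0}$. We claim that
\begin{equation}\label{eq:margin}
R>e^{L_0}\quad\Longrightarrow\quad Y_i\bar f(X_i)\ge2\ \text{ for all }i.
\end{equation}
Put $s:=Re^{-L_0}>1$. The function $sn\sum_iY_ie_i$ has norm at most $R$, so optimality gives $\cR_n(\hf)\le\phi(sn)$. Hence $\phi(Y_i\hf(X_i))\le ne^{-sn}\le\phi(2s)$, which proves \eqref{eq:margin}.

\medskip\noindent\emph{Step 4: Level sets.}
Assume that $X$ is analytic. For $\ell\le L\le n^3$, put
\[
\Omega(L):=\max\{L,\sqrt L/\gamma\},\qquad\delta:=L/\Omega(L)=\min\{1,\gamma\sqrt L\}.
\]
Let $\|f\|_\gamma\le e^L$. For real $|u|<1$ we have $|\operatorname{Im}\Psi(u+z)|\le C|z|$, so (G1) gives
\begin{equation}\label{eq:growth}
|f(\Psi(u+z))|\le e^{CL},\qquad z\in\mathbb C^\varrho,\ |z|<\delta.
\end{equation}
Let $|v|\le1$ and $1/n\le\tau\le1$. Suppose that $|f-v|\ge2\tau$ at $K$ points of $U$ whose mutual distances are at least $1/\Omega(L)$. Then
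\begin{equation}\label{eq:thick}
V\{x\in U':|f(x)-v|>\tau\}\ge cK\,\Omega(L)^{-\varrho}/\ell.
\end{equation}
To prove this, let $x=\Psi(u)$ be one of the points and put $G(z):=(f(\Psi(u+z))-v)/\tau$. Since $|G(0)|\ge2$, the measure condition of Lemma~\ref{lem:level}, with $CL$ in place of $L$, must fail. Hence there is $s_x\ge c/\Omega(L)$ such that the set in \eqref{eq:thick} has volume at least $cs_x^\varrho/\ell$ inside $B(x,s_x)$. By Vitali's lemma, there is a disjoint subfamily of these balls whose triples cover all $K$ points. Each triple contains at most $C(s_x\Omega(L))^\varrho$ of the points. Summing over the subfamily gives \eqref{eq:thick}.

\medskip\noindent\emph{Step 5: Four cases.}

\smallskip\noindent\emph{Case 1: $\gamma\le1/\omega$.}
Here $L_0=\ell^{12}$, while $q:=(r/\gamma)^2\ge t^{2/\varrho}$ is at least a positive power of $n$. Write $\bar f=\sum_jc_jk_\gamma(\cdot,X_j)$. By \eqref{eq:cardinal}, $|c_j|=|\langle\bar f,e_j\rangle_\gamma|\le e^{2L_0}$. Let $X_i$ be a point from (E3). If $|x-X_i|\le r/4$, then
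\[
|\bar f(x)-c_ik_\gamma(x,X_i)|\le ne^{2L_0}e^{-9q/16}\le e^{-q/2}.
\]
On the shell $r/8\le|x-X_i|\le r/4$, we have $e^{-q/16}\le k_\gamma(x,X_i)\le e^{-q/64}$. If $R\le e^{L_0}$, it follows that $|\hf|=|\bar f|\le1/n$ on the shell. If $R>e^{L_0}$, then \eqref{eq:margin} gives $c_i\le-1$, and so $\hf<0$ on the shell. These shells are disjoint, lie in $U'$, and have total volume at least $c$. Hence $D(\hf)\ge c$.

In the remaining cases $\gamma>1/\omega$. Then $L_0=\ell^{12}\Gamma(\omega)\le n^3$ and
\begin{equation}\label{eq:omega}
\omega\le\Omega(L_0)\le\ell^{12}\omega.
\end{equation}

\smallskip\noindent\emph{Case 2: $R>e^{L_0}$.}
By \eqref{eq:margin}, we may apply \eqref{eq:thick} to $\bar f$ with $L=L_0$, $v=0$ and $\tau=1$, at the points from (E3). Their mutual distances exceed $r\ge1/\Omega(L_0)$. Since $|\hf|\ge|\bar f|$, \eqref{eq:omega} and \eqref{eq:scales} give
\[
D(\hf)\gtrapprox n\omega^{-\varrho}=1/t\ge h^b.
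\]

We may now assume that $R\le e^{L_0}$. Put $L:=\max\{\ell^{12},\log R\}\le L_0$ and $\Omega:=\Omega(L)\le\ell^{12}\omega$.

\smallskip\noindent\emph{Case 3: $\Omega\le1/h$.}
Let $B:=\max\{1,\sup_X|\hf|\}$. By \eqref{eq:growth}, Lemma~\ref{lem:level} applies to $\hf(\Psi(u+z))/B$, whose real level set is empty. It gives
\begin{equation}\label{eq:bernstein}
|\hf(\Psi(u+z))|\le2B,\qquad u\in\R^\varrho,\ |u|<1,\quad z\in\mathbb C^\varrho,\ |z|<ch.
\end{equation}
Suppose that $B>1$. By Cauchy's estimate, $\hf$ has constant sign and modulus at least $B/2$ on a ball of radius $c'h$ about a maximum point of $|\hf|$. By (E2), this ball contains a sample point with the opposite label. The loss at that point is at least $B/2$, while the total loss is at most $n$. Thus $B\le2n$.

Consider the cube on which $\zeta(u/h^{\kappa/\varrho})=1$ by construction. Its side is at least $h/2$. Divide each of its lines in the direction $u_1$ into segments whose length is a small constant multiple of $h$. By \eqref{eq:bernstein}, on each segment $\hf\circ\Psi_0$ is within $n^{-2}$ of a Taylor polynomial $\Pi$ of degree at most $C\ell$. The segment contains at least $c\ell^2$ periods of $f^*\circ\Psi_0$, and $\Pi-1/2$ changes sign in at most $C\ell$ of them. On one third of each other period we have $|\Pi-f^*\circ\Psi_0|\ge a/2$. Hence $|\hf-f^*|\ge a/4$ on a fixed fraction of $Q$, and
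\[
D(\hf)\ge ca^2th^\kappa=c\ell^{-4\alpha}h^b.
\]

\smallskip\noindent\emph{Case 4: $\Omega>1/h$.}
We first find $H\in\mathcal G$ with $1/\Omega\le H\le2\ell^6/\Omega$, and functions $\varphi_z\in\cH_\gamma$ for $z\in X$, such that
\begin{equation}\label{eq:test}
\sup_X|\varphi_z-k_H(\cdot,z)|\le n^{-2},\qquad
-2n\lambda\langle\hf,\varphi_z\rangle_\gamma\le2/n\quad\text{if }\hf(z)\ge0.
\end{equation}
If $L=\ell^{12}$, then $\Omega=\ell^6/\gamma$ and $1/\omega<\gamma<\ell^6h$. Take the grid point $H$ nearest to $\gamma$, and put $\varphi_z:=k_\gamma(\cdot,z)$. Then \eqref{eq:test} holds, because $|H\partial_Hk_H|\le1$ and $\langle\hf,\varphi_z\rangle_\gamma=\hf(z)$.

If $L=\log R>\ell^{12}$, take the grid point $H$ nearest to $\ell^5/\Omega$. Then $H\le\gamma$ and $\Gamma(1/H)\le CL/\ell^5$. Lemma~\ref{lem:narrow} with $T=\ell^3$ gives $\varphi_z$ with $\log\|\varphi_z\|_\gamma\le CL/\ell$, so that $\|\varphi_z\|_\gamma\le R/n^2$. Now \eqref{eq:test} follows from $\lambda R^2\le1$.

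Put $\tau:=\ell^{-3\varrho}N_H^{-1/2}\in[1/n,1/4]$, and let $z$ be a point from (E4). Suppose that $|\hf-1/2|<2\tau$ at every sample point of $B(z,H_*)$. Since $z$ is a sample point, $\hf(z)\ge0$. Take $\varphi=\varphi_z$ in \eqref{eq:KKT}. The right-hand side is at most $2/n$. On the left-hand side, replace $\varphi_z$ by $k_H(\cdot,z)$, which is at most $e^{-\ell^2}$ outside $B(z,H_*)$. By \eqref{eq:noise} and (E2), this side is at least
\[
\ell^{-2\varrho}N_H^{1/2}-C\tau N_H-n\bigl(n^{-2}+e^{-\ell^2}\bigr)\ge\tfrac12\ell^{-2\varrho}N_H^{1/2},
\]
which is a contradiction.

Each of the $cH_*^{-\varrho}$ balls therefore contains a point where $|\hf-1/2|\ge2\tau$. These points are at least $H_*\ge1/\Omega$ apart. Since $H_*\lessapprox\max\{1/\Omega,r\}$, \eqref{eq:thick} yields
\[
D(\hf)\gtrapprox\tau^2H_*^{-\varrho}\Omega^{-\varrho}
\gtrapprox\frac1{nH_*^{2\varrho}\Omega^\varrho}
\gtrapprox\min\Bigl\{\frac{\Omega^\varrho}n,\frac n{\Omega^\varrho}\Bigr\}
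\gtrapprox\min\Bigl\{\frac{h^{-\varrho}}n,\frac1t\Bigr\}=h^b.
\]
This proves (i).

\medskip\noindent\emph{Step 6: Smooth manifolds.}
Let $\lambda\ge n^{-A}$, and allow the constants to depend on $A$. Then $R\le n^{A/2}$, so Case 2 does not occur and $L=\ell^{12}$. Case 1 did not use analyticity, so we may assume that $\gamma>1/\omega$.

Put $\delta:=\min\{\gamma,h\}$. Let $\Psi_u$ be the Taylor polynomial of $z\mapsto\Psi(u+z)$ of a fixed degree $m$, and let $F:=\hf\circ\Psi_u$. By (G1), $F$ is entire and $|F|\le CR$ for complex $|z|<\delta$. Also, $\hf$ has Lipschitz constant at most $CR/\gamma$ on $\R^d$. For real $|z|<\delta$ and $m$ large enough, we get
\[
|F(z)-\hf(\Psi(u+z))|\le CR\delta^{m+1}/\gamma\le CRh^m\le n^{-2}.
\]
If $\gamma\ge h$, a Taylor polynomial of $F$ of degree $C\ell$ approximates $\hf\circ\Psi_0$ within $2n^{-2}$ on each short segment. The last paragraph of Case 3 then applies.

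If $\gamma<h$, then $\Omega=\ell^6/\gamma>1/h$. The argument of Case 4 used analyticity only through \eqref{eq:thick}. Apply Lemma~\ref{lem:level} to $(F-1/2)/\tau$, with radius $\delta=\gamma$ and bound $e^{C\ell}$. This gives radii $s_x\ge c\gamma/\ell\ge c/\Omega$, and hence \eqref{eq:thick} with the level $\tau-n^{-2}\ge\tau/2$ in place of $\tau$. The conclusion of Case 4 follows, and (ii) is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Put $m_0:=\tanh(1/4)$. The function $m^*-m_0=\tanh(f^*/2)-m_0$ has the same sign as $f^*-1/2$ and comparable size. It also satisfies the same derivative bounds, so \eqref{eq:bump} bounds its Besov norm.

We repeat the preceding proof on the same event, with $f^*$ and its background value $1/2$ replaced by $m^*$ and $m_0>0$. The squared error after clipping is at least $D(\widehat m)$. Comparison with zero gives $n^{-1}\sum_i(Y_i-\widehat m(X_i))^2+\lambda R^2\le1$. The loss enters in only three further places.

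First, $\sum_iY_ie_i$ has zero empirical loss. Hence $R\le e^{L_0}$, and \eqref{eq:margin} is not needed. Second, $|\widehat m(X_i)|\le1+\sqrt n$ for all $i$, which gives $B\le2n$ in Case 3. Third, \eqref{eq:KKT} holds with $\sigma(u)$ replaced by $(1+u)/2$ and $\lambda$ by $\lambda/4$. We have $(1+m_0)/2=\eta_0$, and the absolute values of the residuals still sum to at most $n$. The estimates in Case 4 are therefore unchanged.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper}, \ref{thm:multi} and \ref{thm:minimax}}

Write $\cE_n(f):=\cR_n(f)-\cR_n(f^*)$. The following lemma is the standard argument for complexity regularization \cite{BC}.

\begin{lemma}\label{lem:oracle}
Let $\mathcal V_N$, $N\ge1$, be deterministic classes of measurable functions bounded by $\ell$. Suppose that $\mathcal V_N$ has a $1/n$-net in the supremum norm with at most $e^{w_N-N}$ elements. For all data-dependent $\widehat N$ and $\widehat v\in\mathcal V_{\widehat N}$,
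\[
\E\,\cE(\widehat v)\le(\ell+3)\,\E\Bigl[\cE_n(\widehat v)+\frac{2w_{\widehat N}+2}n\Bigr].
\]
\end{lemma}

\begin{proof}
After clipping, the net elements are bounded by $\ell$. For such an element $v$, let $P_v$ have marginal $P_X$ and Bayes function $v$. Let $1-\mathsf h^2(v)$ be the Hellinger affinity of $P$ and $P_v$. Then
\[
\E\exp(-n\cE_n(v)/2)=(1-\mathsf h^2(v))^n\le\exp(-n\mathsf h^2(v)).
\]
The sum of $\exp(n\mathsf h^2(v)-n\cE_n(v)/2-w_N)$ over all $N$ and all elements of the $N$th net therefore has mean at most one. Let $v'$ be an element of the net for $\widehat N$ within $1/n$ of $\widehat v$. Jensen's inequality gives $2\E\mathsf h^2(v')\le\E[\cE_n(v')+2w_{\widehat N}/n]$.

By \cite[Lemma 5]{BM}, $\mathrm{KL}(P\|P_v)\le2\mathsf h^2(v)(2+\log\|dP/dP_v\|_\infty)$. The likelihood ratio is at most $1+e^\ell$, so $\cE(v')\le2(\ell+3)\mathsf h^2(v')$. Replacing $v'$ by $\widehat v$ changes each risk by at most $1/n$.
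\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\cE(S_\gamma f^*)\le C\gamma^b$. For $\alpha\le\varrho/2$, this follows from \eqref{eq:LSY}--\eqref{eq:holder}. For $\alpha>\varrho/2$, let $p'$ be the conjugate exponent of $p$. The Sobolev embedding $H^{\varrho/(2p)}\subset L_{2p'}$ and \eqref{eq:LSY} give
\[
\cE(S_\gamma f^*)\le\|g\|_p\|S_\gamma f^*-f^*\|_{2p'}^2\le C\gamma^{2\alpha-\varrho/p}=C\gamma^b.
\]
Comparison with $S_\gamma f^*$ now gives $\E\,\cE_n(\pi_\ell\hf_{\lambda,\gamma})\le C\gamma^b+C\gamma^{-\varrho}/n$. Moreover, $\|\hf_{\lambda,\gamma}\|_\gamma\le\sqrt n$, and $X$ is covered by $C\gamma^{-\varrho}$ cubes of side $\gamma$. By (G3), Lemma~\ref{lem:oracle} applies to the clipped ball of radius $\sqrt n$ with $w_1\le C\gamma^{-\varrho}\ell^{d+1}$. The result follows since $\gamma^b=\gamma^{-\varrho}/n=n^{-\theta_G}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
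Let $\mathcal D_j$ be the set of dyadic cubes of side $\gamma_j$ that meet $X$, so that $|\mathcal D_j|\le C\gamma_j^{-\varrho}$. Let $\mathcal V_N$ consist of all functions $\pi_\ell(\sum_{j\le J}\mathbf1_{A_j}f_j)$, where $A_j$ is a union of at most $N$ cubes of $\mathcal D_j$ and $\|f_j\|_{\gamma_j}\le\sqrt n$. This class is deterministic and contains $\pi_\ell\hf_N$. Count the choices of cubes, and use (G3) on each cube at accuracy $1/(n(J+1))$. This gives
\[
w_N\le CNJ(J+\ell^{d+1})\le CN\ell^{d+3}.
\]
Lemma~\ref{lem:oracle} and the definition of $\widehat N$ imply that, for every admissible $N$,
\begin{equation}\label{eq:selection}
\E\,\cE(\widetilde f_n)\le(\ell+3)\Bigl[\E\,\cE_n(\pi_\ell\hf_N)+\frac{N\ell^{d+4}}n\Bigr].
\end{equation}

Put $\varepsilon:=n^{-\theta_*}$. Choose $N\asymp n\varepsilon$, and choose $J_0$ with $\gamma_{J_0}^\beta\asymp\varepsilon$. Then $J_0\le C\ell\le J$. We have
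\begin{equation}\label{eq:depth}
\gamma_j^{2\alpha-\varrho}\le Cn\varepsilon,\qquad j\le J_0.
\end{equation}
This is clear if $2\alpha\ge\varrho$. If $2\alpha<\varrho$, then $\theta_*$ is the smaller of the two expressions in its definition. Thus $\theta_*\le\beta/(\varrho-2\alpha/p)$, and $\gamma_{J_0}^{2\alpha-\varrho}=\gamma_{J_0}^\beta\gamma_{J_0}^{-(\varrho-2\alpha/p)}\le C\varepsilon n$.

Let $f_j$ be the layers of $f^*$ from Proposition~\ref{prop:layers}, and set $f^\circ:=\sum_{j\le J_0}\mathbf1_{A_{j,N}}f_j$. By \eqref{eq:depth}, $\|f^\circ\|_{K_N}^2/n\le C\ell\varepsilon$. Hence
\[
\cE_n(\pi_\ell\hf_N)\le\cE_n(f^\circ)+C\ell\varepsilon.
\]
The function $f^\circ$ depends on the inputs but not on the labels. Condition on the inputs, and use \eqref{eq:KL}, \eqref{eq:holder} and the inequality $\psi(u+v)\le4\psi(u)+4v^2$. This gives
\begin{equation}\label{eq:comparator}
\E\,\cE_n(f^\circ)\le C\gamma_{J_0}^\beta+4(J_0+1)\sum_{j\le J_0}\E T_j,\qquad
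T_j:=\frac1n\sum_{X_i\notin A_{j,N}}f_j(X_i)^2.
\end{equation}

Let $\Theta_j$ be the largest empirical mass of a cube of $\mathcal D_j$ that was not selected, with $\Theta_j=0$ if there is none. If one point is chosen from each cube, the Gram matrix of $k_{\gamma_j}$ has row sums at most $C_d$, and hence operator norm at most $C_d$. Therefore
\[
T_j\le\Theta_j\sum_{Q\in\mathcal D_j}\sup_{Q\cap X}f_j^2\le C\Theta_j\|f_j\|_{\gamma_j}^2\le C\Theta_j\gamma_j^{2\alpha-\varrho}.
\]
If $|\mathcal D_j|\le N$, then $\Theta_j=0$. We may thus assume that $\gamma_j\le CN^{-1/\varrho}$.

By H\"older's inequality, the sequence $(P_X(Q))_{Q\in\mathcal D_j}$ has $p$-norm at most $C\gamma_j^{\varrho(1-1/p)}$. Hence all but at most $N$ cubes have probability at most $\mu_j:=C\gamma_j^{\varrho(1-1/p)}N^{-1/p}$. Since the $N$ most populated cubes were selected, $n\Theta_j$ is at most the largest count among the cubes of probability at most $\mu_j$. Each such count $Z$ satisfies $\E e^Z\le e^{2n\mu_j}$. Jensen's inequality gives $n\E\Theta_j\le2n\mu_j+\log|\mathcal D_j|$. With \eqref{eq:depth}, we obtain
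\[
\E T_j\le C\gamma_j^{2\alpha-\varrho/p}N^{-1/p}+C\ell\varepsilon.
\]
If $2\alpha p\ge\varrho$, the first term is at most $CN^{-2\alpha/\varrho}\le C\varepsilon$. If $2\alpha p<\varrho$, it is largest at $j=J_0$. In this case $n\asymp\gamma_{J_0}^{-(\varrho-2\alpha/p)}$ and $N\asymp\gamma_{J_0}^{2\alpha-\varrho}$, so it is at most $C\gamma_{J_0}^\beta\le C\varepsilon$. Thus \eqref{eq:comparator} is bounded by $C\ell^3\varepsilon$, and \eqref{eq:selection} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
In a fixed chart, take a cube made of $K$ subcubes of side $h$. Let $Q$ be its image and $v:=V(Q)\asymp Kh^\varrho$. Take $g$ proportional to $1+v^{-1/p}\mathbf1_Q$. Then $\|g\|_p\le C$, and each subcube has probability of order $\mu:=v^{-1/p}h^\varrho$. Let $\zeta_k$ be the copy of the cutoff $\zeta$ rescaled to the $k$th subcube. For $0<a\le1$, consider the Bayes functions
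\[
f_s:=a\sum_{k=1}^Ks_k\zeta_k,\qquad s\in\{-1,1\}^K.
\]
By \eqref{eq:bump}, the resulting distributions belong to $\cP$ if $av^{1/2}h^{-\alpha}\le C$.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cn\mu a^2$. If this is bounded, Assouad's lemma \cite[Theorem 2.12]{Tsy} shows that every estimator of $s$ makes at least $cK$ errors in expectation for some $s$. For any predictor, the excess logistic risks on the $k$th subcube under $s_k=1$ and $s_k=-1$ sum to at least $c\mu a^2$, by \eqref{eq:KL}. For the misclassification risk they sum to at least $c\mu a$. Estimating $s_k$ by the sign with the smaller local risk gives the lower bounds $cK\mu a^2$ and $cK\mu a$, where $K\mu\asymp v^{1-1/p}$.

First take $v\asymp1$, $h\asymp n^{-1/(2\alpha+\varrho)}$ and $a=h^\alpha$. Both conditions hold, and the bounds are $cn^{-2\alpha/(2\alpha+\varrho)}$ and $cn^{-\alpha/(2\alpha+\varrho)}$. If $2\alpha p<\varrho$, take instead $a=1$, $h=n^{-1/(\varrho-2\alpha/p)}$ and $v\asymp h^{2\alpha}\ge h^\varrho$. Both conditions hold again, and the logistic bound is $ch^\beta=cn^{-\theta_*}$.
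\end{proof}

\end{document}
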